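\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}

\title{From Chains to Subsets:\\ Sharp Layerwise Information Bounds for Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

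\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the largest generalization error of a multilevel-regularized neural net whose layers carry limited information. The chained bound of Asadi and Abbe charges each layer for the information in all the layers up to it. We show that, up to a constant, this is the totally ordered case of a bound that holds for every partial order on the layers and is a sum over subsets of layers. For product priors, each layer is charged only for its own term in the chain rule of relative entropy. For $d$ layers of radius $1/d$ and comparable information, this gains a factor of order $\sqrt d$ and removes the dependence on depth. The same gain holds with high probability and for the excess risk of the multi-scale Gibbs distribution. The proof uses a Gaussian comparison inequality for multilevel free energies in place of the chaining sum. A net of planar rotations gives a matching lower bound for all radii, orders and information budgets, once the sample size is at least twice the total budget.
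\end{abstract}

\section{Introduction}
We study how the information stored in the separate layers of a neural net adds up in its generalization error. Asadi and Abbe \cite{AA19} considered nets whose $k$th weight matrix stays within relative distance $\alpha_k$ of a reference matrix. By chaining mutual information along the depth, they obtained a bound with one term for each initial segment of layers. Suppose that $\sum_k\alpha_k$ is bounded, take a product prior, as in their training algorithm, and let $D_1,\dots,D_d$ be the terms in the chain rule for the relative entropy between posterior and prior. Their bound then has the order of the left expression below. We prove a bound of the order of the right one:
\begin{equation}\label{eq:intro}
\frac1{\sqrt n}\sum_{k=1}^d\alpha_k\sqrt{D_1+\dots+D_k},
\qquad\qquad
\frac1{\sqrt n}\sum_{k=1}^d\alpha_k\sqrt{D_k}.
\end{equation}
When $\alpha_k=1/d$, the right expression is at most $\sqrt{D/(dn)}$, where $D=\sum_kD_k$. Such a net therefore generalizes as soon as the sample size dominates the \emph{average} relative entropy per layer, even if the total is much larger than the sample size.

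Both expressions are instances of one result, Theorem \ref{thm:main}. A partial order on the layers specifies which dependencies the prior may have, and the bound is a sum over subsets of layers. A total order gives the main theorem of \cite{AA19}, with a constant larger by the factor $2\sqrt\pi$. The empty order gives the improvement in (\ref{eq:intro}). Theorem \ref{thm:lower} shows that for every order the bound is attained within a factor of $26$.

For a linear net with a linear loss, a sum over subsets comes from multiplying out the product of the weight matrices. A nonlinear net admits no such expansion. We show that it nevertheless holds as an inequality for a suitable \emph{free energy}, the convex conjugate of the multilevel relative entropy of \cite{AA19}. Two properties of this free energy are responsible. It obeys a Sudakov--Fernique inequality, which removes the activations at no cost. It is also jointly convex in the process and in the temperature vector, so each branch of the expansion can be given its own temperatures.

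Section \ref{sec:prelim} recalls the setting and Section \ref{sec:order} defines the layer informations. Section \ref{sec:bounds} states the upper bounds and Section \ref{sec:lower} the lower bound. Complete proofs are in the appendices.

\paragraph{Further related literature}
The mutual information bound \cite{RZ,XR} was combined with chaining in \cite{AAV}. Later developments include stochastic chaining \cite{ZTL}, chaining with other divergences \cite{CSDD}, chaining of measures \cite{CR23}, and the rate-distortion integrals of \cite{Liu,CR26}. These results take a metric or a chain of approximations as input. The rate-distortion integral is sharp for a Gaussian process in its canonical metric, but it remains to be evaluated for a deep composition. In the uniform metric used in \cite{AA19} it too loses the factor $\sqrt d$; see Example \ref{ex:gap}. The bound of \cite{AA19} was carried over to residual nets in \cite{AA20}, still in the form on the left of (\ref{eq:intro}). The layerwise bounds of \cite{HG} concern hidden representations and are not directly comparable with ours.

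Removing layers one at a time is a standard way to bound Rademacher and Gaussian complexities \cite{BM,GRS}. Maurer's chain rule \cite{Maurer} separates the contributions of the layers to a Gaussian complexity, at the price of a constant factor per layer. For bounds on norm- or entropy-constrained classes of residual nets that do not grow with depth, see \cite{EMW,Marion,Chen,HSW}. Those bounds are uniform over a class, whereas ours depend on the algorithm. The view of a residual net as a sum over subsets of layers appears in \cite{Veit}. Our comparison lemma follows Chatterjee's proof of the Sudakov--Fernique inequality \cite{Chatterjee}, and the sign condition behind it is familiar from Guerra's interpolation for nested free energies \cite{Guerra}. Convexity in the temperatures is an instance of the Lov\'asz extension \cite{Lovasz}. Deriving PAC-Bayesian bounds by symmetrization follows \cite{KST}.

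\paragraph{Notation}
Logarithms are natural and $[d]=\{1,\dots,d\}$. We write $D(P\|Q)$ for relative entropy, $D(\cdot\|\cdot|\cdot)$ for its conditional version and $I(\cdot\,;\cdot|\cdot)$ for conditional mutual information. All spaces are standard Borel. The training set $S=(Z_1,\dots,Z_n)$ has law $\mu^{\otimes n}$, and an algorithm is a kernel $P_{W|S}$. For a loss $\ell$, put $L_\mu(w)\triangleq\E[\ell(w,Z_1)]$, $L_S(w)\triangleq\frac1n\sum_i\ell(w,Z_i)$ and $\gen(w)\triangleq L_\mu(w)-L_S(w)$. Further, $\gen(\mu,P_{W|S})\triangleq\E[\gen(W)]$ and $\risk(\mu,P_{W|S})\triangleq\E[L_\mu(W)]$. The spectral norm is $\|\cdot\|_2$, while $|\cdot|$ is the Euclidean or Frobenius norm. For $A\subseteq[d]$, let $W_A\triangleq(W_j)_{j\in A}$.

\section{Preliminary: The chained bound}\label{sec:prelim}
We keep the assumptions of \cite[Section 4]{AA19}. Examples are pairs $z=(x,y)$ with $|x|\le R$. For $w=(w_1,\dots,w_d)$, the net is
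\[
h_w(x)\triangleq\phi_o(w_d\,\phi(\cdots\phi(w_1x)\cdots)).
\]
Here $\phi$ is $1$-Lipschitz with $\phi(0)=0$, and $\phi_o$ is the identity or the soft-max, hence also $1$-Lipschitz. The widths are arbitrary. Given nonzero reference matrices $M_k$ and radii $\alpha_k>0$, the weights lie in $\W=\W_1\times\dots\times\W_d$, where
\[
\W_k\triangleq\{w_k:\|w_k-M_k\|_2\le\alpha_k\|M_k\|_2\}.
\]
Let $M\triangleq\prod_k\|M_k\|_2$ and $w^\circ\triangleq(M_1,\dots,M_d)$. The loss satisfies
\[
|\ell(w,z)-\ell(w',z)|\le L|h_w(x)-h_{w'}(x)|,
\]
and $\ell(w^\circ,Z_1)$ is integrable. Theorem 1 of \cite{AA19} states that
\begin{equation}\label{eq:AA}
\gen(\mu,P_{W|S})\le\frac{\sqrt2LMR}{\sqrt n}\sum_{k=1}^d\alpha_ke^{\alpha_1+\dots+\alpha_{k-1}}\sqrt{I(S;W_1,\dots,W_k)}.
\end{equation}
Throughout, we use
\[
C\triangleq2\sqrt{2\pi}\,LMR,\qquad \Lambda\triangleq\prod_{k=1}^d(1+\alpha_k),\qquad p_k\triangleq\frac{\alpha_k}{1+\alpha_k},\qquad \alpha^B\triangleq\prod_{k\in B}\alpha_k.
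\]
Let $\B$ be the random subset of $[d]$ that contains each $k$ independently with probability $p_k$. Thus $\mathbb P[\B=B]=\alpha^B/\Lambda$.

\section{Ordered layers and their informations}\label{sec:order}
Let $\prec$ be a strict partial order on $[d]$. It is a parameter of the bound and need not be related to depth. Define
\[
\an(j)\triangleq\{i:i\prec j\},\qquad \dn B\triangleq B\cup\bigcup_{k\in B}\an(k),\qquad \dn k\triangleq\dn\{k\}.
\]
A set $A$ is \emph{closed} if $\dn A=A$. Fix an enumeration of $[d]$ in which every $j$ comes after its ancestors $\an(j)$, and let $\pre(j)$ be the set of layers listed before $j$. The sets $\an(j)$, $\dn j$ and $\pre(j)$ are closed.

\begin{definition}[Layer informations]
A prior $Q$ on $\W$, not depending on $S$, \emph{factorizes along $\prec$} if it is a product of kernels $\prod_jQ_{W_j|W_{\an(j)}}$. For such a prior and an algorithm $P_{W|S}$, let
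\begin{align*}
D_j&\triangleq D\big(P_{W_j|W_{\pre(j)}S}\,\big\|\,Q_{W_j|W_{\an(j)}}\,\big|\,P_{W_{\pre(j)}S}\big),\\
I_j&\triangleq I\big(W_j;S,W_{\pre(j)}\,\big|\,W_{\an(j)}\big).
\end{align*}
\end{definition}
We have $D_j\ge I_j$, with equality for all $j$ when $Q_{W_j|W_{\an(j)}}=P_{W_j|W_{\an(j)}}$. The chain rule gives $\sum_jD_j=D(P_{W|S}\|Q|P_S)$.

There are two extreme cases. For the total order $1\prec\dots\prec d$, every prior factorizes, and $I_1+\dots+I_k=I(S;W_1,\dots,W_k)$. For the empty order, the priors are the product measures, $\dn B=B$, and every enumeration is allowed.

\begin{definition}[Multilevel relative entropy]
For $a\in[0,\infty)^d$, let $A(t)\triangleq\{j:a_j>t\}$ and
\[
\DD_a(P\|Q)\triangleq\int_0^\infty D\big(P_{W_{A(t)}}\big\|Q_{W_{A(t)}}\big)\,\mathrm dt.
\]
We call $a$ \emph{admissible} if all the sets $A(t)$ are closed, that is, if $j\prec k$ implies $a_j\ge a_k$.
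\end{definition}
If the layers are relabeled so that $a_1\ge\dots\ge a_d$, this is the multilevel relative entropy of \cite{AA19} with coefficients $a_k-a_{k+1}$, where $a_{d+1}=0$. We call $a_j$ the temperature of layer $j$.

\section{Generalization and excess risk bounds}\label{sec:bounds}
Our main result is the following.
\begin{theorem}\label{thm:main}
For every $\mu$, every algorithm, and every order and enumeration as in Section \ref{sec:order},
\begin{equation}\label{eq:main}
|\gen(\mu,P_{W|S})|\le\frac{C}{\sqrt n}\sum_{B\subseteq[d]}\alpha^B\sqrt{\sum_{j\in\dn B}I_j}
=\frac{C\Lambda}{\sqrt n}\,\E\sqrt{\sum_{j\in\dn\B}I_j}.
\end{equation}
Hence the same holds with $D_j$ in place of $I_j$, for every prior that factorizes along $\prec$.
\end{theorem}
{\it Proof outline.} After symmetrization, it suffices to bound the free energy of a Gaussian process that is linear in the outputs of the net. After rescaling, the $k$th weight matrix is a convex combination of a fixed contraction and a learned contraction, with weights $1-p_k$ and $p_k$. We remove the activation by comparison and split the free energy by convexity. The fixed contraction is removed at no cost. The learned one is removed at the cost of drawing independent noise for each value of the randomness that determines layer $k$. After $d$ steps we are left with an average over $\B$ of single-temperature free energies, each of which is bounded by Jensen's inequality. See Appendix \ref{app:upper} for the complete proof.

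\begin{corollary}\label{cor:cases}
\begin{enumerate}[(a)]
\item For the total order $1\prec\dots\prec d$, the right side of (\ref{eq:main}) equals
\[
\frac C{\sqrt n}\sum_{k=1}^d\alpha_k\prod_{i<k}(1+\alpha_i)\sqrt{I(S;W_1,\dots,W_k)},
\]
which is at most $2\sqrt\pi$ times the right side of (\ref{eq:AA}).
\item For every product prior $Q$ and every enumeration,
\[
|\gen(\mu,P_{W|S})|\le\frac{C\Lambda}{\sqrt n}\sum_{k=1}^dp_k\sqrt{D_k}\le C\Lambda\Big(\sum_{k=1}^dp_k^2\Big)^{1/2}\sqrt{\frac{D(P_{W|S}\|Q|P_S)}n}.
\]
In particular, if $\alpha_k\le1/d$ for all $k$, then
\begin{equation}\label{eq:perlayer}
|\gen(\mu,P_{W|S})|\le eC\sqrt{\frac{D(P_{W|S}\|Q|P_S)}{dn}}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), group the nonempty sets $B$ by their largest element $k$. Then $\dn B=[k]$, and the weights $\alpha^B$ sum to $\alpha_k\prod_{i<k}(1+\alpha_i)$. For (b), use $(\sum_{j\in\B}D_j)^{1/2}\le\sum_{j\in\B}\sqrt{D_j}$ and the Cauchy--Schwarz inequality.
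\end{proof}
In (b) only the prior is a product; the algorithm may couple the layers in any way. For the best product prior, $D(P_{W|S}\|Q|P_S)$ equals $I(S;W)+D(P_W\|\prod_kP_{W_k})$. When the second term is large, an order with more relations can give a better bound.

\begin{example}\label{ex:gap}\normalfont
Let $d\ge2$, $L=R=1$, $\alpha_k=1/d$ and $M_k=\Id$, with ReLU activations and identity output. Index the coordinates of $\R^{2^d}$ by $v\in\{\pm1\}^d$. For $\sigma\in\{\pm1\}^d$, let $w_k(\sigma)$ be diagonal with entries $1+\sigma_kv_k/d$. Let $\ell(w,z)=|h_w(x)|$, let $x$ be a uniformly random basis vector $e_v$, and let $n$ be odd. The algorithm takes $\sigma_k$ opposite to the majority of the $n$ observed values of $v_k$.

Then $\sigma$ is uniform and is a function of $S$. Hence $I(S;W_1,\dots,W_k)=k\log2$, and the right side of (\ref{eq:AA}) is at least $\frac23\sqrt{2d\log2/n}$. With the uniform prior, (\ref{eq:perlayer}) is less than $12/\sqrt n$ for every $d$.

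The gap persists for the rate-distortion integral in the metric $\|\ell(w,\cdot)-\ell(w',\cdot)\|_\infty/\sqrt n$ of \cite{AA19}. If $\sigma$ and $\sigma'$ differ in $r$ places, their losses at $e_\sigma$ differ by at least $2(1-e^{-2r/d})\ge r/d$. A uniform binary string has rate-distortion function larger than $d/8$ at normalized Hamming distortion $1/4$. So the integrand in \cite[Theorem 2]{Liu} is at least $\sqrt{d/8}$ at all scales below $1/(4\sqrt n)$, and the integral is at least a constant times $\sqrt{d/n}$.
\end{example}

\begin{example}\normalfont
Let $\alpha_k=1/d$ and write $W_k=M_k+\alpha_k\|M_k\|_2\Theta_k$. Consider noisy training with layerwise clipped updates,
\[
\Theta_k^{t}=\Pi\big(\Theta_k^{t-1}+\eta_tv_k^t+\sigma_t\xi_k^t\big),\qquad |v_k^t|\le1,\quad 1\le t\le T.
\]
Here $\Pi$ is the projection on the spectral unit ball, the $\xi_k^t$ are independent standard Gaussian matrices, and $v_k^t$ may depend on $S$ and on the past of all layers. The initial layers are independent of each other and of $S$.

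The law $Q$ of the output when all $v_k^t=0$ is a product. As in \cite{PJL}, the chain rule in time and data processing give $D(P_{W|S}\|Q|P_S)\le d\tau$, where $\tau=\sum_t\eta_t^2/(2\sigma_t^2)$. By (\ref{eq:perlayer}), the generalization error is at most $eC\sqrt{\tau/n}$, at every depth and width. The corresponding estimate $I(S;W_1,\dots,W_k)\le k\tau$ in (\ref{eq:AA}) gives a bound of order $LMR\sqrt{d\tau/n}$.
\end{example}

Theorem \ref{thm:main} is deduced from the next bound, which holds for all posteriors simultaneously. In expectations involving $t_\B$ or $1/t_\B$, the event $\B=\emptyset$ contributes zero.
\begin{theorem}\label{thm:pb}
Let $Q$ factorize along $\prec$. Choose $t_B>0$ for each nonempty $B\subseteq[d]$, and an admissible $a$ such that
\begin{equation}\label{eq:budget}
a_j\ge\E\big[t_\B\one\{j\in\dn\B\}\big]\quad\text{for all }j.
\end{equation}
Then, with the supremum taken over all distributions $P$ on $\W$,
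\begin{equation}\label{eq:pb}
\E\sup_P\Big\{\int\gen\,\mathrm dP-\DD_a(P\|Q)\Big\}\le\frac{C^2\Lambda^2}{4n}\,\E\Big[\frac1{t_\B}\Big].
\end{equation}
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ every $P$ satisfies
\[
\int\gen\,\mathrm dP\le\gen(w^\circ)+\DD_a(P\|Q)+\frac{C^2\Lambda^2}{4n}\,\E\Big[\frac1{t_\B}\Big]+LMR(\Lambda-1)\sqrt{\frac{2\log(1/\delta)}n}.
\]
\end{theorem}
The proof is in Appendix \ref{app:upper}. The penalty in Theorem \ref{thm:pb} is a multilevel relative entropy. Therefore the minimizer $P^\star_{W|S}$ of
\[
P\mapsto\int L_S\,\mathrm dP+\DD_a(P\|Q)
\]
is a multi-scale Gibbs distribution. It is the output of the Marginalize-Tilt algorithm \cite[Theorem 3]{AA19}, once the layers are sorted by decreasing temperature and layers of equal temperature are merged.

\begin{corollary}\label{cor:risk}
Let $Q=\prod_kQ_k$, let $\gamma_k>0$, and set $a_k=C\Lambda p_k\gamma_k/\sqrt n$. For every product distribution $\widehat P=\prod_k\widehat P_k$ on $\W$,
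\[
\risk(\mu,P^\star_{W|S})\le\int L_\mu\,\mathrm d\widehat P+\frac{C\Lambda}{\sqrt n}\sum_{k=1}^dp_k\Big(\gamma_kD(\widehat P_k\|Q_k)+\frac1{4\gamma_k}\Big).
\]
\end{corollary}
This is also proved in Appendix \ref{app:upper}. To compare with \cite[Theorem 2]{AA19}, let $\alpha_k=1/d$, let each $Q_k$ be uniform on $e^H$ matrices, and let $\widehat P$ be the point mass at the best net in the support of $Q$. With optimized temperatures, the excess risk bound there has order $LMR\sqrt{dH/n}$. Corollary \ref{cor:risk} gives $eC\sqrt{H/n}$.

\section{A matching lower bound}\label{sec:lower}
The sum over subsets in Theorem \ref{thm:main} cannot be reduced by more than a constant factor. Given budgets $c_1,\dots,c_d\ge0$, write $c(A)\triangleq\sum_{j\in A}c_j$ and $\nu\triangleq\E\sqrt{c(\dn\B)}$.
\begin{theorem}\label{thm:lower}
Fix $L,M,R>0$, the radii, the order, the enumeration and the budgets. Suppose that
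\[
n\ge2\max\{\nu^2,c(\dn1),\dots,c(\dn d)\},
\]
which holds in particular if $n\ge2\sum_jc_j$. There are a net with identity activations and a nonnegative loss as in Section \ref{sec:prelim}, a distribution $\mu$, and an algorithm with $I_j\le c_j$ for all $j$, such that
\[
\gen(\mu,P_{W|S})\ge\frac{LMR}{5\sqrt n}\sum_{B\subseteq[d]}\alpha^B\sqrt{c(\dn B)}.
\]
If $\sum_k\alpha_k\le1/2$, the same holds with ReLU activations.
\end{theorem}
{\it Proof outline.} Each possible input has its own complex coordinate, which layer $k$ multiplies by $1+\alpha_ke^{\ii\vartheta_k}$. Planar rotations also appear in \cite[Example 1]{AA19}. Here the angles $\vartheta_k$ are jointly Gaussian and slightly biased toward the training label. Their covariances are chosen so that the expected product retains a constant fraction of the maximal gain $\Lambda$, while the biases add up to order $\nu/\sqrt n$. See Appendix \ref{app:lower} for the complete proof.

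\medskip
For the total order, Theorem \ref{thm:lower} shows that (\ref{eq:AA}), with $1+\alpha_i$ in place of $e^{\alpha_i}$, is optimal up to a constant if one knows only upper bounds on $I(S;W_1,\dots,W_k)$. A gain such as that in (\ref{eq:intro}) must therefore use something more, and the order $\prec$ supplies it by accounting for the dependence between layers.

\appendix
\section{Information-theoretic tools}\label{app:tools}
\begin{lemma}\label{lem:chain}
Let $Q$ factorize along $\prec$. For every closed set $A$,
\[
D(P_{W_A|S}\|Q_{W_A}|P_S)\le\sum_{j\in A}D_j,
\]
with equality if $A$ is an initial segment of the enumeration. Consequently, for admissible $a$,
\[
\E[\DD_a(P_{W|S}\|Q)]\le\sum_ja_jD_j,
\]
with equality if $a$ is nonincreasing along the enumeration.
\end{lemma}
\begin{proof}
Since $A$ is closed, $Q_{W_A}=\prod_{j\in A}Q_{W_j|W_{\an(j)}}$. By the chain rule, the left side of the first inequality equals
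\[
\sum_{j\in A}D\big(P_{W_j|W_{\pre(j)\cap A}S}\,\big\|\,Q_{W_j|W_{\an(j)}}\,\big|\,P_{W_{\pre(j)\cap A}S}\big).
\]
In the $j$th term, the first argument is the conditional average of $P_{W_j|W_{\pre(j)}S}$ over $W_{\pre(j)\setminus A}$. The second argument does not involve these layers, because $\an(j)\subseteq\pre(j)\cap A$. By convexity of relative entropy the term is at most $D_j$, and it equals $D_j$ if $\pre(j)\subseteq A$. For the second statement, take $A=A(t)$ and integrate over $t$.
\end{proof}

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ be a finite set with uniform distribution $\lambda$. For $a\in[0,\infty)^d$ and $f\in\R^\Omega$, define the \emph{multilevel free energy}
\[
F_a(f)\triangleq\max_P\Big\{\sum_\omega P(\omega)f(\omega)-\DD_a(P\|\lambda)\Big\}.
\]
\begin{lemma}\label{lem:convex}
The map $(a,f)\mapsto F_a(f)$ is jointly convex, Lipschitz, and nonincreasing in each $a_j$. For constants $c$, we have $F_a(f+c)=F_a(f)+c$.
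\end{lemma}
\begin{proof}
For an enumeration $\pi$ of $[d]$, let $\Delta^\pi_j(P)\in[0,\log|\Omega_j|]$ be the term belonging to coordinate $j$ in the chain rule for $D(P\|\lambda)$. Lemma \ref{lem:chain}, with the empty order and constant $S$, gives
\[
\DD_a(P\|\lambda)=\min_\pi\sum_ja_j\Delta_j^\pi(P).
\]
Thus $F_a(f)$ is the supremum over $(P,\pi)$ of $\sum_\omega P(\omega)f(\omega)-\sum_ja_j\Delta_j^\pi(P)$. These are linear functions of $(a,f)$ with bounded coefficients, and all the claims follow.
\end{proof}

\section{Gaussian comparison for multilevel free energies}
\begin{lemma}\label{lem:SF}
Let $X$ and $X'$ be centered Gaussian processes on $\Omega$ such that
\[
\E(X_\omega-X_{\omega'})^2\le\E(X'_\omega-X'_{\omega'})^2\quad\text{for all }\omega,\omega'.
\]
Then $\E F_a(X)\le\E F_a(X')$ for every $a\in[0,\infty)^d$.
\end{lemma}
\begin{proof}
By Lipschitz continuity in $a$ and relabeling, we may assume that $a_1\ge\dots\ge a_d>0$. Then $\DD_a(P\|\lambda)=\sum_ja_j\Delta_j^\pi(P)$ for the enumeration $\pi=(1,\dots,d)$. Maximize first over the conditional distributions given $\omega_1$, and then over the distribution of $\omega_1$. The Gibbs variational principle gives, for $F=F_a$,
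\[
F=a_1\log\Big(\frac1{|\Omega_1|}\sum_{u\in\Omega_1}e^{F^u/a_1}\Big).
\]
Here $F^u$ is the free energy of the slice $f(u,\cdot)$ at temperatures $(a_2,\dots,a_d)$, and $F^u=f(u)$ if $d=1$. Put $q_u\triangleq e^{F^u/a_1}/\sum_{u'}e^{F^{u'}/a_1}$. If $\omega_1=u$, then $\partial_\omega F=q_u\partial_\omega F^u$. By induction, $F$ is smooth, its gradient is a probability vector, and its second derivatives are bounded.

We claim that
\begin{equation}\label{eq:hess}
\partial_\omega\partial_{\omega'}F\le-\frac1{a_1}\,\partial_\omega F\,\partial_{\omega'}F\le0\qquad\text{for }\omega\ne\omega'.
\end{equation}
If $\omega_1\ne\omega'_1$, differentiating $q_u$ gives equality in the first inequality. This settles $d=1$. If $\omega_1=\omega_1'=u$, the induction hypothesis for $F^u$ gives
\begin{align*}
\partial_\omega\partial_{\omega'}F&=q_u\,\partial_\omega\partial_{\omega'}F^u+\frac{q_u-q_u^2}{a_1}\,\partial_\omega F^u\,\partial_{\omega'}F^u\\
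&\le q_u\Big(\frac1{a_1}-\frac1{a_2}\Big)\partial_\omega F^u\,\partial_{\omega'}F^u-\frac1{a_1}\,\partial_\omega F\,\partial_{\omega'}F.
\end{align*}
Since $a_1\ge a_2$, this proves (\ref{eq:hess}).

Take $X$ and $X'$ independent, with covariances $\Sigma$ and $\Sigma'$, and put $X^s=\sqrt{1-s}\,X+\sqrt s\,X'$. The rows of the Hessian of $F$ sum to zero. Hence Gaussian integration by parts gives, for $0<s<1$,
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\E F(X^s)&=\frac12\sum_{\omega,\omega'}(\Sigma'-\Sigma)_{\omega\omega'}\,\E[\partial_\omega\partial_{\omega'}F(X^s)]\\
&=-\frac14\sum_{\omega\ne\omega'}\Big(\E(X'_\omega-X'_{\omega'})^2-\E(X_\omega-X_{\omega'})^2\Big)\E[\partial_\omega\partial_{\omega'}F(X^s)].
\end{align*}
This is nonnegative by (\ref{eq:hess}).
\end{proof}

\section{Proofs of generalization and excess risk bounds}\label{app:upper}
Put $\rho\triangleq C\Lambda/(2\sqrt n)$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. We first treat a finite family of nets.
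\begin{proposition}\label{prop:finite}
Let $w:\Omega\to\W$ be such that $w_k(\omega)$ depends only on $\omega_{\dn k}$, and let $a$ satisfy (\ref{eq:budget}). For any fixed examples $z_1,\dots,z_n$,
\[
\E F_a\Big(\frac2n\sum_{i=1}^n\varepsilon_i\ell(w(\cdot),z_i)\Big)\le\rho^2\,\E\Big[\frac1{t_\B}\Big].
\]
\end{proposition}
\begin{proof}
\emph{Step 1: Rescaling.} Let $H_0$ be the matrix with columns $x_1,\dots,x_n$. Define $H_k(\omega)=\phi(w_k(\omega)H_{k-1}(\omega))$ for $k<d$, with $\phi$ acting on each column, and $H_d=w_dH_{d-1}$. Set
\[
s_k\triangleq\frac{\sqrt{2\pi}\,L}{n}\prod_{i>k}(1+\alpha_i)\|M_i\|_2,\qquad V_k\triangleq s_kH_k.
\]
The matrices
\[
\bar M_k\triangleq\frac{M_k}{\|M_k\|_2},\qquad N_k(\omega)\triangleq\frac{w_k(\omega)-M_k}{\alpha_k\|M_k\|_2}
\]
have spectral norm at most $1$, and
\begin{equation}\label{eq:rec}
V_k=\psi_k\big((1-p_k)\bar M_kV_{k-1}+p_kN_kV_{k-1}\big).
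\end{equation}
Here $\psi_k(v)=s_k\phi(v/s_k)$ for $k<d$, and $\psi_d$ is the identity. Each $\psi_k$ is $1$-Lipschitz and fixes the origin. Since $|V_0|\le s_0R\sqrt n=\rho$, we have $|V_k(\omega)|\le\rho$ for all $k$ and $\omega$.

\emph{Step 2: Auxiliary processes.} For $A\subseteq[d]$ and a matrix-valued map $V$ on $\Omega$, let
\[
X[A,V]_\omega\triangleq\langle G_{\omega_A},V(\omega)\rangle+\rho\,g_{\omega_A}.
\]
There is one standard Gaussian matrix $G_u$ and one standard Gaussian scalar $g_u$ for each value $u$ of $\omega_A$, and all of them are independent. For $A=\emptyset$ there is a single pair. The squared increments are
\begin{equation}\label{eq:incr}
\E\big(X[A,V]_\omega-X[A,V]_{\omega'}\big)^2=
\begin{cases}
|V(\omega)-V(\omega')|^2,&\omega_A=\omega'_A,\\
|V(\omega)|^2+|V(\omega')|^2+2\rho^2,&\omega_A\ne\omega'_A.
\end{cases}
\end{equation}
They do not increase if $V$ is composed with a fixed $1$-Lipschitz map that fixes the origin. For $b\in[0,\infty)^d$, define $\Phi_k(A,b)\triangleq\E F_b(X[A,V_k])$.

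Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians with signs $\varepsilon_i$. Since $\E|\xi_i|=\sqrt{2/\pi}$, Jensen's inequality gives
\begin{equation}\label{eq:start}
\E F_a\Big(\frac2n\sum_i\varepsilon_i\ell(w(\cdot),z_i)\Big)\le\E F_a\Big(\frac{\sqrt{2\pi}}n\sum_i\xi_i\ell(w(\cdot),z_i)\Big)\le\Phi_d(\emptyset,a).
\end{equation}
The second inequality is Lemma \ref{lem:SF}: by the Lipschitz properties of $\ell$ and $\phi_o$, the middle process has squared increments at most $|V_d(\omega)-V_d(\omega')|^2$.

\emph{Step 3: Removing one layer.} We show that whenever $b=(1-p_k)b'+p_kb''$ with $b',b''\in[0,\infty)^d$,
\begin{equation}\label{eq:peel}
\Phi_k(A,b)\le(1-p_k)\Phi_{k-1}(A,b')+p_k\Phi_{k-1}(A\cup\dn k,b'').
\end{equation}
Lemma \ref{lem:SF} allows us to drop $\psi_k$ from (\ref{eq:rec}). The process $X[A,V]$ is affine in $V$, so the joint convexity in Lemma \ref{lem:convex} gives
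\[
\Phi_k(A,b)\le(1-p_k)\,\E F_{b'}(X[A,\bar M_kV_{k-1}])+p_k\,\E F_{b''}(X[A,N_kV_{k-1}]).
\]
The first expectation is at most $\Phi_{k-1}(A,b')$, again by Lemma \ref{lem:SF}.

For the second, put $A'=A\cup\dn k$ and compare $X[A,N_kV_{k-1}]$ with $X[A',V_{k-1}]$. Fix $\omega,\omega'$, and write $v=V_{k-1}(\omega)$ and $v'=V_{k-1}(\omega')$. By (\ref{eq:incr}), the squared increment of the former process is bounded as follows.
\begin{itemize}
\item If $\omega_{A'}=\omega'_{A'}$, then $N_k(\omega)=N_k(\omega')$, and it is at most $|v-v'|^2$.
\item If $\omega_A=\omega'_A$ but $\omega_{A'}\ne\omega'_{A'}$, it is at most $(|v|+|v'|)^2\le|v|^2+|v'|^2+2\rho^2$.
\item If $\omega_A\ne\omega'_A$, it is at most $|v|^2+|v'|^2+2\rho^2$.
\end{itemize}
In each case the bound is the squared increment of $X[A',V_{k-1}]$. Lemma \ref{lem:SF} now yields (\ref{eq:peel}).

\emph{Step 4: Distributing the temperatures.} Let $\B_k\triangleq\B\cap\{k+1,\dots,d\}$, and define the random vectors
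\[
b^{(k)}\triangleq\E\big[t_\B\one_{\dn\B}\,\big|\,\B_k\big],
\]
where $\one_A\in\R^d$ is the indicator vector of $A$. Given $\B_k$, the set $\B_{k-1}$ equals $\B_k$ with probability $1-p_k$ and $\B_k\cup\{k\}$ with probability $p_k$. The vector $b^{(k)}$ is the corresponding average of $b^{(k-1)}$. So (\ref{eq:peel}) gives
\[
\E\Phi_k(\dn\B_k,b^{(k)})\le\E\Phi_{k-1}(\dn\B_{k-1},b^{(k-1)}).
\]
We have $\B_d=\emptyset$, and $b^{(d)}\le a$ coordinatewise by (\ref{eq:budget}). Monotonicity in the temperatures and iteration give
\begin{equation}\label{eq:end}
\Phi_d(\emptyset,a)\le\E\Phi_0(\dn\B,t_\B\one_{\dn\B}).
\end{equation}

Finally, $V_0$ does not depend on $\omega$. Hence $X[A,V_0]$ depends only on $\omega_A$, and its variance is at most $2\rho^2$. For $A\neq\emptyset$ and $t>0$ we have $\DD_{t\one_A}(P\|\lambda)=tD(P_A\|\lambda_A)$. The Gibbs variational principle and Jensen's inequality give
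\[
\Phi_0(A,t\one_A)=t\,\E\log\sum_u\lambda_A(u)e^{X[A,V_0]_u/t}\le\frac{\rho^2}t.
\]
Also $\Phi_0(\emptyset,0)=0$. Together with (\ref{eq:start}) and (\ref{eq:end}), this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pb}]
For a continuous function $f$ on the compact set $\W$, let
\[
\FF(f)\triangleq\sup_P\Big\{\int f\,\mathrm dP-\DD_a(P\|Q)\Big\}.
\]
This functional is finite, convex, and $1$-Lipschitz in the uniform norm. The functions $\ell(\cdot,z)$ and $L_\mu$ are continuous, so $\FF(\gen)$ is a measurable and integrable function of $S$.

\emph{Discretization.} A kernel into a standard Borel space can be realized as a measurable function of its argument and an independent uniform variable. Apply this to each $Q_{W_j|W_{\an(j)}}$, with a uniform variable $u_j$. We obtain a measurable map $\Gamma:[0,1)^d\to\W$ that sends Lebesgue measure to $Q$, and such that $\Gamma_k(u)$ depends only on $u_{\dn k}$.

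Let $\Omega$ be the set of dyadic cubes of side $2^{-r}$, and let $\Gamma^r(\omega)$ be the average of $\Gamma$ over the cube $\omega$. Then $\Gamma^r(\omega)\in\W$ by convexity, and $\Gamma^r_k(\omega)$ depends only on $\omega_{\dn k}$. Viewed as a function on $[0,1)^d$, the map $\Gamma^r$ converges to $\Gamma$ almost everywhere, by martingale convergence.

Fix $P$ with $\DD_a(P\|Q)<\infty$. All $a_j$ are positive by (\ref{eq:budget}), so $P\ll Q$. Let $\widetilde P$ have density $\frac{\mathrm dP}{\mathrm dQ}\circ\Gamma$ on $[0,1)^d$; its image under $\Gamma$ is $P$. Let $A$ be closed. Under Lebesgue measure, the conditional law of $\Gamma$ given $u_A$ depends on $u_A$ only through $\Gamma_A$. Therefore the marginal of $\widetilde P$ on $u_A$ has density
\[
\frac{\mathrm dP_{W_A}}{\mathrm dQ_{W_A}}\circ\Gamma_A,
\]
and its relative entropy with respect to Lebesgue measure is $D(P_{W_A}\|Q_{W_A})$.

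Let $P^r$ be the distribution on $\Omega$ induced by $\widetilde P$. Since $a$ is admissible, data processing gives $\DD_a(P^r\|\lambda)\le\DD_a(P\|Q)$. Bounded convergence gives $\int f\circ\Gamma^r\,\mathrm dP^r\to\int f\,\mathrm dP$. Taking the supremum over $P$, we obtain
\[
\FF(f)\le\liminf_{r\to\infty}F_a(f\circ\Gamma^r).
\]
Apply this to each of the $2^n$ sign patterns and use Proposition \ref{prop:finite}. For any fixed examples,
\begin{equation}\label{eq:rad}
\E\,\FF\Big(\frac2n\sum_i\varepsilon_i\ell(\cdot,z_i)\Big)\le\rho^2\,\E\Big[\frac1{t_\B}\Big].
\end{equation}

\emph{Symmetrization.} Let $S'=(Z_1',\dots,Z_n')$ be an independent copy of $S$. By Jensen's inequality, exchangeability and convexity,
\begin{align}
\E\,\FF(\gen)\le\E\,\FF(L_{S'}-L_S)&=\E\,\FF\Big(\frac1n\sum_i\varepsilon_i\big(\ell(\cdot,Z_i')-\ell(\cdot,Z_i)\big)\Big)\nonumber\\
&\le\frac12\E\,\FF\Big(\frac2n\sum_i\varepsilon_i\ell(\cdot,Z'_i)\Big)+\frac12\E\,\FF\Big(-\frac2n\sum_i\varepsilon_i\ell(\cdot,Z_i)\Big).\label{eq:sym}
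\end{align}
Now (\ref{eq:rad}) gives (\ref{eq:pb}).

\emph{Concentration.} Replacing the layers by their references one at a time, starting with the last, shows that
\[
|\ell(w,z)-\ell(w^\circ,z)|\le LMR\sum_k\alpha_k\prod_{i<k}(1+\alpha_i)=LMR(\Lambda-1).
\]
Thus changing one example changes $\FF(\gen-\gen(w^\circ))$ by at most $2LMR(\Lambda-1)/n$. This variable equals $\FF(\gen)-\gen(w^\circ)$, so its mean is $\E\,\FF(\gen)$. McDiarmid's inequality gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that all $I_j$ are finite. Take $Q=\prod_jP_{W_j|W_{\an(j)}}$, so that $D_j=I_j$. For any choice of the $t_B$, define $a$ by equality in (\ref{eq:budget}). This vector is admissible, because $j\prec k$ and $k\in\dn B$ imply $j\in\dn B$. Insert $P=P_{W|S}$ in (\ref{eq:pb}) and apply Lemma \ref{lem:chain}:
\[
\gen(\mu,P_{W|S})\le\sum_ja_jI_j+\rho^2\,\E\Big[\frac1{t_\B}\Big]=\E\Big[t_\B\sum_{j\in\dn\B}I_j+\frac{\rho^2}{t_\B}\Big].
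\]
The infimum over the $t_B$ is $2\rho\,\E(\sum_{j\in\dn\B}I_j)^{1/2}$, which is the right side of (\ref{eq:main}). The sign of the loss was never used, so the same bound holds for $-\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
Use the empty order, for which every $a$ is admissible, and put $t_B=\min_{k\in B}a_k/p_k$. Then $\E[t_\B\one\{j\in\B\}]\le a_j$, and
\[
\E\Big[\frac1{t_\B}\Big]\le\E\sum_{k\in\B}\frac{p_k}{a_k}=\sum_k\frac{p_k^2}{a_k}.
\]
By (\ref{eq:pb}) and the minimality of $P^\star_{W|S}$,
\begin{align*}
\risk(\mu,P^\star_{W|S})&\le\E\Big[\int L_S\,\mathrm dP^\star_{W|S}+\DD_a(P^\star_{W|S}\|Q)\Big]+\rho^2\sum_k\frac{p_k^2}{a_k}\\
&\le\int L_\mu\,\mathrm d\widehat P+\sum_ka_kD(\widehat P_k\|Q_k)+\rho^2\sum_k\frac{p_k^2}{a_k}.
\end{align*}
Substitute $a_k=2\rho p_k\gamma_k$.
\end{proof}

\begin{remark}\normalfont
Step 3 uses only that $\bar M_k$ and $N_k(\omega)$ are $1$-Lipschitz maps fixing the origin. Theorems \ref{thm:main} and \ref{thm:pb} therefore also hold, with $M=1$, for the residual layers $h\mapsto h+\phi(w_kh)$ with $\|w_k\|_2\le\alpha_k$, as studied in \cite{AA20}. For these, $w^\circ=0$, and (\ref{eq:rec}) holds with $\psi_k$ and $\bar M_k$ the identity and $N_k(v)=s_{k-1}\phi(w_kv/s_{k-1})/\alpha_k$.
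\end{remark}

\begin{remark}\normalfont
Inequality (\ref{eq:rad}) and the last step of (\ref{eq:sym}) hold for any fixed $2n$ examples. Hence Theorem \ref{thm:main} also holds in the supersample setting of \cite{SZ}: in $I_j$, replace $S$ by the vector of selection bits and condition on the supersample. To see this, run the proof for each fixed supersample, and then average using concavity of the square root.
\end{remark}

\section{Proof of the lower bound}\label{app:lower}
Put $b\triangleq(\sqrt{2c_j/n})_{j\in[d]}$. We first choose the vectors that will determine the angles.
\begin{lemma}\label{lem:theta}
There are vectors $\theta_1,\dots,\theta_d\in[0,\infty)^d$, with $\theta_k$ supported on $\dn k$, such that, with $\bar\theta\triangleq\sum_kp_k\theta_k$,
\[
|\theta_k|\le1,\qquad\sum_kp_k|\theta_k|^2\le1,\qquad|\bar\theta|\le1,\qquad\langle\bar\theta,b\rangle=\nu\sqrt{2/n}.
\]
\end{lemma}
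\begin{proof}
If $c(\dn B)>0$, let $u(B)$ be the unit vector with entries $\sqrt{c_j/c(\dn B)}\,\one\{j\in\dn B\}$. Otherwise let $u(B)=0$. In both cases $\langle u(B),b\rangle=\sqrt{2c(\dn B)/n}$.

Assign each $j\in\dn B$ to the smallest $k\in B$ with $j\in\dn k$. Let $u^k(B)$ be the restriction of $u(B)$ to the coordinates assigned to $k$, so that $u^k(B)=0$ for $k\notin B$. These vectors have disjoint supports and sum to $u(B)$.

Define $\theta_k\triangleq\E[u^k(\B)\mid k\in\B]$. Jensen's inequality gives $|\theta_k|\le1$ and $\sum_kp_k|\theta_k|^2\le\sum_k\E|u^k(\B)|^2\le1$. The last two claims follow from $\bar\theta=\E[u(\B)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By rescaling the inputs, the first layer and the loss, we may assume that $L=M=R=1$. The assumption on $n$ and Lemma \ref{lem:theta} give
\begin{equation}\label{eq:small}
\langle\bar\theta,b\rangle\le1,\qquad 0\le\langle\theta_k,b\rangle\le\sqrt{2c(\dn k)/n}\le1.
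\end{equation}

\emph{The learning problem.} Let $N=25n$. Every layer acts on $\mathbb C^N\oplus\R^N\cong\R^{3N}$, with $M_k=\Id$, and $\phi$ and $\phi_o$ are the identity. Let $J$ be multiplication by $\ii$ on $\mathbb C^N$ and zero on $\R^N$. For labels $y\in\{\pm1\}$, put
\[
\ell(w,(x,y))\triangleq\Lambda-y\langle Jx,h_w(x)\rangle,
\]
with the real inner product. This loss is $1$-Lipschitz in $h_w(x)$, and it is nonnegative because $|h_w(x)|\le\Lambda$. Under $\mu$, draw an index $m$ uniformly from $[N]$, let $x=e^{\ii\pi/4}e_m\in\mathbb C^N$, and let $y$ be an independent uniform sign. Then $L_\mu(w)=\Lambda$ for all $w$.

\emph{The algorithm.} Given $S$, draw independent vectors $U(1),\dots,U(N)\in\R^d$. If the index $m$ occurs exactly once in $S$, with label $y$, let $U(m)\sim\mathcal N(yb,\Id)$. Otherwise let $U(m)\sim\mathcal N(0,\Id)$. Write $U_j\triangleq(U_j(m))_{m\in[N]}$.

The matrix $W_k$ multiplies the $m$th complex coordinate by
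\[
1+\alpha_k\exp\big(\ii\langle\theta_k,U(m)\rangle/4\big),
\]
and the $m$th real coordinate by $1+\alpha_k\tanh U_k(m)$. Thus $W_k\in\W_k$.

\emph{The informations.} The matrix $W_k$ is a function of $U_{\dn k}$, and its real block determines $U_k$. So $W_A$ and $U_A$ determine each other for every closed $A$. Given $S$, the vectors $U_1,\dots,U_d$ are independent, and at most $n$ coordinates of each have nonzero mean. Hence
\[
I_j=I\big(U_j;S,U_{\pre(j)}\,\big|\,U_{\an(j)}\big)\le D\big(P_{U_j|S}\,\big\|\,\mathcal N(0,\Id)\,\big|\,P_S\big)\le\frac{nb_j^2}2=c_j.
\]

\emph{The generalization error.} Put $\theta_B\triangleq\sum_{k\in B}\theta_k$. For the input with index $m$,
\[
\langle Jx,h_W(x)\rangle=\mathrm{Im}\prod_k\big(1+\alpha_ke^{\ii\langle\theta_k,U(m)\rangle/4}\big)=\sum_B\alpha^B\sin\frac{\langle\theta_B,U(m)\rangle}4.
\]
This has mean zero when $U(m)$ is centered. A given training example has an unrepeated index with probability $q\triangleq(1-1/N)^{n-1}\ge24/25$. The Gaussian characteristic function therefore gives
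\[
\gen(\mu,P_{W|S})=q\Lambda\,\E[e^{-\zeta}\sin\xi],\qquad\text{where }\zeta\triangleq\frac{|\theta_\B|^2}{32},\quad\xi\triangleq\frac{\langle\theta_\B,b\rangle}4\ge0.
\]
Since $\sin\xi\ge\xi-\xi^2/2$ and $1-\zeta\le e^{-\zeta}\le1$, we have $e^{-\zeta}\sin\xi\ge\xi(1-\zeta-\xi/2)$.

Conditionally on $k\in\B$, the vector $\theta_\B$ has mean $\bar\theta+(1-p_k)\theta_k$, of norm at most $2$. The trace of its conditional covariance is at most $\sum_lp_l|\theta_l|^2\le1$. Together with (\ref{eq:small}), this gives
\[
\E[\zeta\mid k\in\B]\le\frac5{32},\qquad\E[\xi\mid k\in\B]\le\frac12.
\]
Writing $\xi=\frac14\sum_k\one\{k\in\B\}\langle\theta_k,b\rangle$, we obtain
\[
\E[e^{-\zeta}\sin\xi]\ge\frac14\sum_kp_k\langle\theta_k,b\rangle\Big(1-\frac5{32}-\frac14\Big)=\frac{19}{128}\,\nu\sqrt{\frac2n}.
\]
The stated bound follows, because $\frac{24}{25}\cdot\frac{19\sqrt2}{128}>\frac15$ and $\Lambda\nu=\sum_B\alpha^B\sqrt{c(\dn B)}$.

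\emph{ReLU activations.} Suppose that $\sum_k\alpha_k\le1/2$. Layer $k$ changes the argument of a complex coordinate by at most $\arcsin\alpha_k\le\pi\alpha_k/2$. The argument starts at $\pi/4$, so it stays in $[0,\pi/2]$. Thus, for the weights output by the algorithm and the inputs in the support of $\mu$, all $3N$ real coordinates stay nonnegative. The ReLU acts on them as the identity, and the computation above is unchanged.
\end{proof}

\end{document}
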